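# Log Co-occurrences Recover the Metric on Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Word embedding algorithms fit log co-occurrence counts. Their interpretation as metric recovery rests on a graph version of Varadhan's formula, established for polynomially growing degrees and, on directed graphs, under an equicontinuity conjecture. We determine what happens on sparse graphs. On ball graphs, log co-occurrences converge to a squared geodesic distance at every degree above the percolation threshold and for every window between the ballistic and diffusive scales. On directed graphs, the formula holds without the conjecture whenever the degree diverges, however slowly. On directed nearest neighbor graphs of large fixed degree, the formula fails but the metric is still recovered: log co-occurrences converge to the distance itself instead of its square.

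## 1 Introduction

A random walk turns a neighborhood graph into a corpus, to which any word embedding algorithm can be applied. Hashimoto, Alvarez-Melis and Jaakkola (2016) explained why this recovers geometry. Their main result (Lemma 1, made precise in Corollary 6) states that the negative log probability of reaching one vertex from another in $t$ steps approximates a squared geodesic distance after normalization.

Their proof replaces the walk by a diffusion and then applies the formula of Varadhan (1967). For $n$ points in dimension $d$, it requires degrees much larger than $n^{2/(d+2)}$ and leaves the window $t$ unspecified. On directed graphs it also assumes an equicontinuity conjecture (Hashimoto et al., 2015). Graphs used in practice are far sparser.

The closest work on sparse graphs is by Dubin et al. (2026). For uniform samples, they show that shortest paths in the ball graph recover the manifold at every supercritical degree. Huang et al. (2025) recover distances from noisy graphs of polynomial degree. Neither result concerns co-occurrences. For walks on lattice percolation clusters, Barlow (2004) gives Gaussian bounds with unmatched constants, while Barlow and Hambly (2009) and Dario and Gu (2021) give local limit theorems. Faggionato (2023) and Armstrong and Venkatraman (2023) prove homogenization for stationary Euclidean point clouds. Metric recovery needs the exact exponent far into the tails, for all pairs of vertices, on a curved space with varying density.

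Our contributions are the following:

- We prove Varadhan's formula on ball graphs down to the percolation threshold, for all windows between the ballistic and diffusive scales (Section 3.1).
- We prove it on directed graphs of any diverging degree, with explicit windows and no equicontinuity assumption (Section 3.2).
- We show that no large constant can replace this degree condition, and we identify the different limit that holds at fixed degree (Section 4).

## 2 Spatial graphs and co-occurrences

Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$ and with distance $\rho$. Draw $n$ independent points from a continuous density $p>0$. Let $g=g_n\to0$ be the length scale of an edge and put $k=ng^d$, so that typical degrees are of order $k$.

**Definition 1** (Spatial graphs). In each of the following graphs, every vertex has a loop.

- The *ball graph* joins $x$ and $y$ when $\rho(x,y)\le g$.
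- The *kernel graph* has independent edges $x\to y$ with probability $h(\rho(x,y)^2/(g\sigma(x))^2)$. Here $\sigma>0$ is continuous, and $h:[0,\infty)\to[0,1]$ is piecewise continuous with compact support and positive integral.
- The *$k$-nearest neighbor graph* has edges from $x$ to the $k$ sample points closest to $x$, including $x$.

Let $P$ be the transition matrix of the simple random walk $X_s$, and let $\mathcal C$ be the largest strongly connected component. On the ball graph, let $\pi$ be the stationary law on $\mathcal C$. On the other graphs put $\pi\equiv1/n$. The normalized log co-occurrence is
$$S_t(x,y)=\log\frac{P^t(x,y)}{\pi(y)}.$$
On the ball graph this is exactly the pointwise mutual information at lag $t$.

For a window $t=t_n$, write
$$L=tg,\qquad \tau=tg^2.$$
The window is *admissible* if $L\to\infty$ and $\tau\to0$. For a continuous weight $\psi>0$, let $\rho_\psi(x,y)$ be the infimum of $\int\psi\,ds$ over curves from $x$ to $y$. Varadhan's formula is the statement
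$$\max_{x,y\in\mathcal C}\big|-2\tau S_t(x,y)-\rho_\psi(x,y)^2\big|\to0\quad\text{in probability.}\tag{1}$$
This is the conclusion of Corollary 6 of Hashimoto et al. (2016), with the constants and the weight made explicit. The maximum here runs over all of $\mathcal C$ instead of a fixed subsample.

## 3 Recovering squared distances

### 3.1 Ball graphs

Consider a Poisson process $\omega$ of intensity $\nu$ in $\mathbb R^d$, and write $x\sim y$ when $|x-y|\le1$. Above a critical intensity $\lambda_c$, this graph has a unique infinite component $\mathcal C_\infty$ (Penrose, 2003). Put
$$\langle F\rangle=\mathbb E\sum_{x\in\mathcal C_\infty\cap[0,1]^d}\ \sum_{y\sim x}F(x,y),\qquad
D_\nu=\inf_f\frac{\big\langle(y_1-x_1+f(\omega-y)-f(\omega-x))^2\big\rangle}{\langle1\rangle},$$
where $f$ ranges over bounded measurable functions. This is the usual effective diffusivity. Set $D_\infty=1/(d+2)$.

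**Theorem 2** (Ball graphs). *Suppose $k\to\lambda\in(0,\infty]$ and $\lambda\min p>\lambda_c$. Then $D(z)=D_{\lambda p(z)}$ is positive and continuous, and (1) holds with $\psi=D^{-1/2}$ for every admissible window.*

If $p$ is constant or $k\to\infty$, then $\rho_\psi$ is a multiple of $\rho$.

**Sharpness.** If $\lambda\min p<\lambda_c$, then on some open set the graph is dominated by a subcritical one. Subcritical cluster sizes have exponential tails (Penrose, 2003, Chapter 10), so no macroscopic component enters that region.

If $tg$ stays below $\operatorname{diam}M$ by a fixed margin, some co-occurrences are zero.

Finally, (1) forces $\tau\to0$. Take two vertices at $\rho_\psi$-distance at least $2r$, for a fixed $r>0$. One of them, $x$, has at least half of the mass of $\pi$ at distance $r$ or more. Since $\sum_y\pi(y)e^{S_t(x,y)}=1$, formula (1) gives $2\le e^{o(1/\tau)}(1+e^{-r^2/2\tau})$. This is impossible if $\tau$ is bounded below.

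The theorem also applies to a finite corpus. Sample $N$ independent walks of $t$ steps started from $\pi$, and let $C_{xy}$ count those that go from $x$ to $y$.

**Corollary 3** (Finite corpora). *In Theorem 2, suppose $\lambda<\infty$ and $N\ge n^2\log n\,\exp(\max\rho_\psi^2/\tau)$. Then (1) holds with $S_t(x,y)$ replaced by $\log(NC_{xy}/C_{x\cdot}C_{\cdot y})$.*

*Proof.* The total degree is $O(n)$ in probability. By (1), every expected count is therefore much larger than $\log n$. Chernoff's bound puts all counts within a factor of two of their means. ∎

Letting $\tau\to0$ slowly shows that $n^{2+o(1)}$ sentences suffice.

### 3.2 Directed graphs

Let $V_d$ be the volume of the Euclidean unit ball. For the kernel graph and the nearest neighbor graph respectively, put
$$D=\sigma^2\,\frac{\int y_1^2\,h(|y|^2)\,dy}{\int h(|y|^2)\,dy},\qquad D=\frac{(V_dp)^{-2/d}}{d+2}.$$

**Theorem 4** (Directed graphs). *Suppose $p$ is Lipschitz and $k\to\infty$. On the kernel graph and the $k$-nearest neighbor graph, (1) holds with $\psi=D^{-1/2}$ whenever $L\to\infty$ and $L\le\min(k,1/g)^{1/4}$.*

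## 4 Recovering distances at fixed out-degree

When $k$ is fixed, a tight group of $k$ points forms a sink that the walk cannot leave. Sinks have positive density, so a long journey is exponentially unlikely however much time is allowed. This changes the exponent in (1).

Let $H_t(x,y)$ be the probability that the walk from $x$ visits $y$ within $t$ steps.

**Theorem 5** (Fixed out-degree). *For each fixed $k\ge k_0(d)$ there is $\alpha=\alpha(k,d)\in(0,\infty)$ such that, on the $k$-nearest neighbor graph and with $\psi=p^{1/d}$, the following hold in probability.*

*(a) If $L\to\infty$, then $\displaystyle\max_{x,y\in\mathcal C}|-g\log H_t(x,y)-\alpha\rho_\psi(x,y)|\to0$.*

*(b) If also $L=o((\log n)^{1/(4d)})$, then $\displaystyle\max_{x,y\in\mathcal C}|-gS_t(x,y)-\alpha\rho_\psi(x,y)|\to0$.*

Since $P^t\le H_t$, part (a) gives $-2\tau S_t\ge2L(\alpha\rho_\psi-o(1))$. Thus (1) fails for every admissible window. Up to scale, however, the recovered metric is the same as in Theorem 4.

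## 5 Discussion

Log co-occurrences determine a latent metric on much sparser graphs than the diffusion limit suggests. The proofs use only blocks of vanishing size, and they tolerate a small fraction of atypical blocks. At fixed out-degree, an algorithm that reads log co-occurrences as squared distances is fitting the square root of the geodesic distance.

We do not treat boundaries, $d=1$, kernels of unbounded support, or general random scale functions, all of which the original formulation allows. The critical case $\lambda\min p=\lambda_c$, small fixed $k$, and longer windows in Theorems 4 and 5(b) are also not covered.

# Appendix

Constants $c,C>0$ do not depend on $n$, and "whp" means with probability tending to one. The *Poisson sample* has intensity $np$. For kernel graphs, the sample includes the edge variables. Edges are drawn as geodesic segments, and nets are maximal separated sets.

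## A Connectivity and chaining

The block arguments in this appendix follow the approach of Antal and Pisztora (1996).

### A.1 Bad sites and shells

**Lemma 6** (Bad sites are sparse). *Consider a graph of sites with degrees at most $\Delta$. Each site is good or bad according to the sample in a ball of radius $o(1)$, and each ball meets at most $\Delta$ others. Suppose each site is bad with Poisson probability at most $\eta$. Then, for either sample, the probability that a given site lies in a connected set of $s$ sites with at least $\theta s$ bad ones is at most $C(C\eta^{c\theta})^s$. The constants depend only on $\Delta$.*

*Proof.* On a region of $p$-mass at most $1/2$, the law of the i.i.d. sample has bounded density with respect to the Poisson sample. Indeed, at a configuration of $j$ points this density is the probability of $n-j$ Poisson points outside the region, divided by the probability of $n$ points in total. The numerator is $O(n^{-1/2})$ and the denominator is of that order.

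Any $\lceil\theta s\rceil$ balls include at least $c\theta s$ disjoint ones of total mass at most $1/2$. Their events are independent for the Poisson sample. There are at most $C^s$ choices of the connected set and its bad subset. ∎

Two sites of $\mathbb Z^d$ are $*$-adjacent if their sup-distance is one. For finite $K\subset\mathbb Z^d$, let $\partial K$ consist of the sites $*$-adjacent to $K$ that are joined to infinity by a nearest neighbor path avoiding $K$. The closed unit cubes of $\partial K$ separate $K$ from infinity.

**Lemma 7** (Kesten; see Timár, 2013, Theorem 4). *If $K$ is finite and $*$-connected, then $\partial K$ is nearest neighbor connected.*

The *shell* of a connected set $\Gamma$ is $\partial K$, where $K$ is the union of $\Gamma$ and all bad $*$-clusters that meet or touch it. Every site of a shell is good.

### A.2 The giant component

Call $x$ *$r$-linked* if it has a path to, and a path from, vertices at distance at least $rg$. The next two lemmas hold under the hypotheses of any of our three theorems.

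**Lemma 8** (Local connectivity). *There are constants $r_1,C_1$ such that, for $z\in M$ and $r_1\le r\le H\le g^{-1/2}$, the following hold with probability at least $1-Ce^{-ckr}$.*

*(i) $B(z,rg)$ contains an $H$-linked vertex.*

*(ii) Any two $C_1r$-linked vertices of $B(z,5rg)$ are joined in both directions inside $B(z,C_1rg)$.*

*Proof.* Use normal coordinates at $z$ in units of $g$, and tile space by cubes $Q_i$ of side $b_0$. Declare sites farther than $g^{1/4}$ from $z$ good. We define the other good sites so that each carries a strongly connected graph $S_i$ of bounded diameter with three properties:

- $S_i$ meets $Q_i$.
- The graphs of neighboring good sites intersect.
- Every path of diameter at least $2b_0$ that meets $Q_i$ contains a vertex of $S_i$.

For ball graphs with $\lambda<\infty$, we use the following result of Penrose and Pisztora (see Penrose, 2003, Proposition 10.13). For $\nu>\lambda_c$ and $0<\delta<1$, the graph in $[0,s]^d$ has exactly one component of diameter at least $\delta s$, with probability tending to one as $s\to\infty$. Call $i$ good if $Q_i$ contains a path of diameter at least $b_0/2$ and the concentric cube $5Q_i$ contains exactly one component $S_i$ that large. For fixed $b_0$, the graph in $5Q_i$ converges to the Euclidean one at intensity $\lambda p(z)$, whose law is continuous in the intensity. By compactness, finitely many values of $b_0$ make the failure probability uniformly small.

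In the remaining cases, require every subcube of $5Q_i$ of side $c_0$ to contain its expected number of points within a factor of two. Here $c_0$ is small and $b_0$ is large.

For nearest neighbor graphs, first rescale so that $p(z)=1$. The counts then force points of adjacent subcubes of $3Q_i$ to be mutual neighbors. They also exclude edges longer than $b_0$ that meet $Q_i$, since such an edge would give its source more than $k$ closer points.

For kernel graphs, including ball graphs with $\lambda=\infty$, also require $ck$ two-edge paths between any points of equal or adjacent subcubes of $3Q_i$. The expected number is of order $k$, because the self-convolution of $h(|\cdot|^2)$ is positive near zero.

In these cases $S_i$ can be taken to contain all vertices of $3Q_i$. Chernoff's bound gives failure probability $Ce^{-ck}$, which is small when $k\ge k_0$.

By Lemma 6, with probability $1-Ce^{-ckr}$, the bad cluster at each site $i$ has at most $c_1(r+|i|)$ sites, where $c_1$ is a small constant. On this event, the shell of a lattice cube covering $B(z,6rg)$ lies in $B(z,C_1rg/2)$ together with its graphs $S_i$. The outgoing and incoming paths of a linked vertex cross this shell, which proves (ii).

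The shell of a segment of length $4H$ from the origin contains a site beyond the far end. It also contains a site on the opposite ray whose cube lies in $B(z,rg)$. This proves (i). ∎

**Lemma 9** (Crude bounds). *With $\Lambda=\log^C(1/g)$, the following hold whp.*

*(a) Every $\Lambda$-linked vertex belongs to $\mathcal C$.*

*(b) $P(x,y)\le g^{-C}\pi(y)$ for $y\in\mathcal C$. Also $\pi(U\cap\mathcal C)\ge g^C$ whenever $U$ meets $\mathcal C$ and contains a ball of radius $Cg$.*

*(c) $P^s(x,y)\ge e^{-\Lambda s}\pi(y)$ for $x,y\in\mathcal C$ and $s\ge\Lambda(1+\rho(x,y)/g)$.*

*Proof.* Put $r=\log^2(1/g)$. If $k\ge r$, whp all the sites above are good, for every $z$ in a $g$-net. The graph is then strongly connected, degrees are of order $k$, and $P^2(x,y)\ge c/k$ for points of adjacent subcubes. All three claims follow.

If $k<r$, then $\pi\ge n^{-2}\ge g^C$, which gives (b). Apply Lemma 8 with $H=C_1r$ at every point of a $g$-net. The $H$-linked vertices form one strongly connected component, which meets every ball of radius $2rg$. Whp each ball of radius $2Hg$ has polylogarithmically many vertices, so this component is $\mathcal C$. Concatenating the paths in (ii) along a geodesic joins $x$ to $y$ in at most $\Lambda(1+\rho(x,y)/g)$ steps. Pad this path with loops to obtain (c). ∎

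### A.3 Chaining

Fix a scale $a=a_n\to0$ with $a\ge g$, and a constant $K$. Suppose each $z\in M$ is good or bad according to the sample in $B(z,Ka)$, and is bad with Poisson probability at most $\eta$.

We use site graphs of bounded degree with $O(a^{-d})$ random sites. For any $\theta>0$ and small enough $\eta$, Lemma 6 shows that whp
$$\text{every connected set $S$ has at most }\theta\max(|S|,1/a)\text{ bad sites},\tag{2}$$
and that every bad cluster has at most $\log^2(1/g)$ sites.

**Lemma 10** (Upper chaining). *Fix $R\ge1$, $\varepsilon>0$ and a weight $\psi$. Let $T$ be the first time the walk is at distance at least $Ra$ from its start. Let $\beta\ge0$ and $\kappa>0$. Suppose that, at each good $z$, no edge longer than $a$ meets $B(z,a)$ and*
$$\mathbb E_x[e^{-\beta T};\,T<\infty]\le e^{-\kappa\psi(z)}\quad\text{for all vertices }x\in B(z,a).$$
*If $\eta\le\eta_0(K,R,\varepsilon,\psi)$, then whp, for all $x,s,r$,*
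$$\mathbb P_x\Big(\max_{i\le s}\rho_\psi(x,X_i)\ge r\Big)\le\exp\Big(\beta s-\frac{\kappa(r-\varepsilon)}{(R+3)a}\Big).$$

*Proof.* We may assume $r\le\max\rho_\psi$. Use an $a$-net as sites, adjacent when within $(R+3)a$. Let $0=T_0<T_1<\cdots$ be the iterates of $T$, and let $z_i$ be the site nearest $X_{T_i}$. Then
$$\mathbf 1_{T_i<\infty}\exp\Big(-\beta T_i+\kappa\sum_{j<i,\ z_j\text{ good}}\psi(z_j)\Big)$$
is a supermartingale.

Suppose the walk reaches distance $r$ at a time in $[T_I,T_{I+1})$ that is at most $s$. Consecutive sites of $z_0,\dots,z_I$ are adjacent unless the corresponding leg ends with an edge longer than $a$. In that case insert sites along the edge, all of which are bad. Erase loops, and let $\Sigma$ be the sum of $\psi$ over the remaining sites except the last.

By uniform continuity of $\psi$, we have $r\le(1+o(1))(R+3)a\Sigma+o(1)$. By (2), bad sites contribute at most $C\theta(\Sigma+1/a)$ to $\Sigma$. For small $\theta$, good sites therefore contribute at least $(r-\varepsilon)/((R+3)a)$. The maximal inequality completes the proof. ∎

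For lower bounds, fix $x_*,y_*\in M$ and put $A=\rho_\psi(x_*,y_*)+\varepsilon$. Choose a smooth immersed curve from $x_*$ to $y_*$, parametrized by $[0,1]$, with $\rho_\psi$-speed less than $A$. Extend it to a local diffeomorphism $\Psi$ on a closed box around $[0,1]\times\{0\}$.

Site $i\in\mathbb Z^d$ has center $z_i=\Psi(ai)$ and cell $\Psi(a(i+[0,1)^d))$. A *stride* is a move $i\to i+Re_1$ along the axis segment. A *unit move* goes to a nearest neighbor.

**Lemma 11** (Routes). *Fix an integer $R$ and a small $\delta>0$. If $\eta$ is small enough, the following holds whp. For all $x\in B(x_*,\delta)$ and $y\in B(y_*,\delta)$, there is a route through good sites with at most $1/(Ra)$ strides and $C\delta/a$ unit moves, whose ends lie within $Ca\log^2(1/g)$ of $x$ and $y$. Here $C$ depends only on $\Psi$. If all sites are good, the end cells can be taken to contain $x$ and $y$.*

*Proof.* Declare sites outside the box good. Take the shell of a lattice ray from the site of $x$ to the outside of the box. It contains a site $i_0$ within $C\log^2(1/g)$ of the start that is joined to infinity through good sites. Choose $i_1$ near $y$ in the same way. Let $\Gamma$ run from $i_0$ to the origin, along the axis segment, and then to $i_1$.

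Follow $\Gamma$, taking a stride whenever the next $R$ sites are good and lie along the axis segment, and a unit move otherwise. Suppose the next site belongs to a bad cluster $K'$. The current site and the site after the last visit of $\Gamma$ to $K'$ are both joined to infinity outside $K'$. By Lemma 7, at most $3^d|K'|$ unit moves in $\partial K'$ connect them.

Apply (2) to the union of $\Gamma$ and the clusters it meets. These clusters have total size at most $C\theta/a$, so they cause at most $C(R+3^d)\theta/a$ unit moves. Take $\theta$ small. ∎

Every route has diameter bounded below. By Lemma 9(a), a strongly connected set of vertices that meets all its cells therefore lies in $\mathcal C$. By compactness of $M\times M$, it will suffice to prove lower bounds near one pair $(x_*,y_*)$.

## B A local limit theorem on ball graphs

Assume the hypotheses of Theorem 2. Around $z\in M$, use normal coordinates in units of $\tau$, so that edges have length at most $(1+o(1))\ell$, where $\ell=1/L$. Let $\mathcal V$ be the union of the components of diameter at least $\sqrt L\,g$. On $\mathcal V$ put
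$$\mu(x)=\frac{\deg x}{k^2L^d},\qquad
\mathcal E(u)=L^2\langle u,(I-P)u\rangle_\mu=\frac{L^{2-d}}{2k^2}\sum_x\sum_{y\sim x}(u(x)-u(y))^2.$$

### B.1 Regular blocks

Let $r(w)$ be the least integer $r>r_1$ such that $\mathcal V$ meets $B(w,rg)$ and all vertices of $\mathcal V\cap B(w,3rg)$ are connected inside $B(w,2C_1rg)$. Truncate it at $L^{1/4}$.

Call $w$ *typical* if $r(w)$ has its least possible value and every ball of radius $g/10$ centered in $B(w,3C_1r(w)g)$ holds between $ck$ and $Ck$ points. Set $W(w)=1$ if $w$ is typical. Otherwise set
$$W(w)=k+r(w)+\#\{\text{points in }B(w,3C_1r(w)g)\}.$$
By Lemma 8, $r(w)$ has exponential tails and $w$ is atypical with probability at most $Ce^{-ck}$. Hence all moments of $W(w)$ are bounded uniformly.

Let $\omega_w=k^{-1}\sum_x\delta_{L(x-w)}$. It converges in law to $\Pi_z$, which is $\lambda^{-1}$ times a Poisson process of intensity $\lambda p(z)$ if $\lambda<\infty$, and $p(z)$ times Lebesgue measure if $\lambda=\infty$.

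Fix a countable convergence-determining family of bounded continuous local functionals $F$. Enumerate its pairs with rational cubes as $(Q_i,F_i)$, allowing repetitions so that $Q_i\subset\{|w|\le i\}$. Fix a large exponent $C_*(d)$. Call $z$ *$j$-regular* if, for all $i\le j$:

- (R1) $r(w)<L^{1/4}$ for all $|w|\le j$.
- (R2) $\int_{|w|\le i}W^{C_*}dw\le Ci^d$.
- (R3) The average of $F_i(\omega_w)$ over $Q_i$ is within $1/j$ of $\mathbb EF_i(\Pi_z)$.

This event depends only on the sample in $B(z,2j\tau)$.

**Lemma 12** (Most blocks are regular). *For fixed $j$, the Poisson probability that $z$ is not $j$-regular decays faster than every power of $L$, uniformly in $z$.*

*Proof.* Condition (R1) follows from Lemma 8 on a $g$-net. The integrands in (R2) and (R3) have bounded moments and dependence range $O(L^{-1/2})$. Split each integral into a bounded number of sums of independent terms. Rosenthal's inequality bounds its central moment of order $2s$ by $C_{j,s}L^{-ds/2}$. ∎

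A *regular sequence* is a deterministic sequence of samples, the $j$th being $j$-regular at $z_j$, with $n_j\to\infty$, $j\tau\to0$ and $z_j\to z$.

### B.2 Upper bounds

For $u$ on $\mathcal V$, let $\bar u(w)$ be its mean over the vertices within $\ell/8$ of $w$, or its value at the nearest vertex if there are none. Let $\tilde u$ be the convolution of $\bar u$ with a smooth probability density scaled to radius $\ell/8$. If $u$ is supported in a ball $B$, (R1) shows that $\tilde u$ vanishes just outside $B$, and we extend it by zero. Put
$$G(w)^2=\frac{L^2}{k^2}\sum_x\sum_{y\sim x}\frac{(u(x)-u(y))^2}{(1+L|x-w|)^{d+1}}.$$
Then $\|G\|_2^2\le C\mathcal E(u)$ and $\|G\|_\infty^2\le CL^d\mathcal E(u)$. We claim that
$$|\nabla\tilde u(w)|^2+\frac{L^2}{k}\sum_{x\in\mathcal V,\ |x-w|\le3\ell}|u(x)-\tilde u(w)|^2\le CW(w)^CG(w)^2,\tag{3}$$
with an exponent depending only on $d$.

If $w$ is typical, join two nearby vertices through a bounded chain of balls of radius $g/10$, and average over the choices of intermediate vertices. Summed over all pairs of endpoints, each edge receives bounded weight, and (3) follows. If $w$ is atypical, all the relevant vertices are joined by paths of at most $W$ edges. Each such edge has $|u(x)-u(y)|\le C\ell W^CG(w)$, and (3) follows again.

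Vertices within $\ell$ of $w$ also satisfy $c/W\le\deg x/k\le CW$. Hence, for $F\ge0$,
$$\sum_x\mu(x)F(x)\le C\int\frac{W(w)}k\sum_{|x-w|\le\ell}F(x)\,dw.\tag{4}$$

Choose $2d/(d+2)<\gamma_0<2$, and let $\gamma_2>2$ be its Sobolev conjugate. Choose $\gamma_1\in(2,\gamma_2)$ with $d'=\gamma_1/(\gamma_1-2)\ge d$. Let $q^B_s$ be the transition density, with respect to $\mu$, of the walk killed on leaving $B$.

The next proof combines the method of Nash (1958) with the use of moment bounds as in Andres et al. (2015).

**Lemma 13** (Sobolev and heat kernel bounds). *Fix a ball $B$, and let $z$ be $j$-regular with $B\subset\{|w|<j-2\}$. For $u$ supported in $B$,*
$$\|\nabla\tilde u\|_{\gamma_0}+\|u\|_{L^2(\mu)}+\|Pu\|_{L^{\gamma_1}(\mu)}\le C\mathcal E(u)^{1/2}.\tag{5}$$
*Moreover, $q_s^B\le C(L^2/s)^{d'}$ for $1\le s\le2L^2$. If all points of a $\tau$-net are $10$-regular, this last bound also holds for the unkilled walk on $\mathcal V$.*

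*Proof.* Hölder's inequality, (3) and (R2) bound $\|\nabla\tilde u\|_{\gamma_0}$, and hence $\|\tilde u\|_{\gamma_2}$. Interpolating the two bounds on $G$ gives $\|\ell G\|_{\gamma_2}\le C\ell^c\mathcal E(u)^{1/2}$. By (3), $|Pu(x)|\le|\tilde u(w)|+C\ell W^CG(w)$ when $|x-w|\le\ell$. Now (3), (4) and Hölder's inequality give (5).

Next we show that $I+P\ge cI$. Partition $M$ into the Voronoi cells of a $g/2$-net, which are cliques. Let $N_x$ count the points in the cell of $x$. Within a cell,
$$\sum_{x,y}(u(x)+u(y))^2\ge2\sum_xN_xu(x)^2.$$
For an edge with $N_x\le N_y$, use $u(x)^2+u(y)^2\le2(u(x)+u(y))^2+3u(y)^2$. Each $y$ has at most $CN_y$ such edges. Summing gives $\sum_x\deg(x)u(x)^2\le C\sum_{x\sim y}(u(x)+u(y))^2$, as claimed.

It follows that the killed operator satisfies $I-P_B^2\ge c(I-P_B)$. Put $u_s=q_s^B(x,\cdot)$ and $y_s=\|u_s\|^2_{L^2(\mu)}$. Since $\|u_s\|_{L^1(\mu)}\le1$, inequality (5) and interpolation give
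$$y_s-y_{s+1}\ge c\ell^2\mathcal E(u_s)\ge c\ell^2y_{s+1}^{1+1/d'}.$$
By (R2), each ball of radius $\ell$ contains a point with $W^{C_*}\le CL^d$. The degree bounds then give $y_1\le\max q_1^B\le CL^{2d}$.

Therefore $y_{s+1}^{-1/d'}-y_s^{-1/d'}\ge c\ell^2$. This follows by convexity when $y_{s+1}\ge y_s/2$, and from the bound on $y_1$ otherwise. Summing over $s$ and applying Cauchy–Schwarz bounds $q^B_s$.

For the last claim, a partition of unity at scale $\tau$ turns (5) into $\|Pu\|_{L^{\gamma_1}(\mu)}^2\le C(\mathcal E(u)+\|u\|^2_{L^2(\mu)})$ for all $u$. The extra term is absorbed in the recursion as long as $y_s$ exceeds a constant. ∎

### B.3 Convergence of the energy

Write $D=D_{\lambda p(z)}$. Put $m=\lambda^{-2}\langle1\rangle$, at intensity $\lambda p(z)$, if $\lambda<\infty$. Put $m=V_dp(z)^2$ otherwise.

**Lemma 14** (Homogenization). *Along a regular sequence, the following hold for every ball $B$.*

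*(a) $\mu\to m\,dw$ vaguely.*

*(b) For $\varphi\in C_c^\infty(B)$ there are $u_j$ supported in $B$ with $\sup|u_j-\varphi|\to0$ and $\limsup\mathcal E(u_j)\le\frac{mD}2\int|\nabla\varphi|^2$.*

*(c) If $u_j$ is supported in $B$ and $\tilde u_j\to u$ weakly in $W^{1,\gamma_0}$, then $\liminf\mathcal E(u_j)\ge\frac{mD}2\int|\nabla u|^2$.*

*Proof.* In (c) we may assume that the energies are bounded and convergent.

**Bounded degree.** Let $w$ be uniform in a cube $Q$. By (R3), the points seen from $w$ converge in law to a Poisson process. The edges converge too, because no limiting distance equals one.

The set $\mathcal V$ converges jointly to $\mathcal C_\infty$. Indeed, a finite component is eventually outside $\mathcal V$. On the other hand, $r(w)$ is tight, so some vertex of $\mathcal V$ stays nearby, and its limit must lie in the unique infinite component. Local edge counts are uniformly integrable by (R2). This proves (a).

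The minimization defining $D$ is an orthogonal projection, so it is linear in the slope. By rotation invariance, for each $\varepsilon>0$ there are bounded $f_1,\dots,f_d$ such that the fields $\zeta_i=y_i-x_i+f_i(\omega-y)-f_i(\omega-x)$ satisfy
$$\big\langle(\textstyle\sum_iv_i\zeta_i)^2\big\rangle\le(D+\varepsilon)\langle1\rangle|v|^2\quad\text{for all }v.$$
By density, we may take the $f_i$ continuous and local. Set $u_j(x)=\varphi(x)+\ell\sum_i\partial_i\varphi(x)f_i$, with $f_i$ evaluated on the rescaled sample seen from $x$. Local convergence and a diagonal choice of $\varepsilon$ prove (b).

For (c), mark the edges seen from $w$ by $L(u_j(y)-u_j(x))$. The energy bound makes these marks tight. A subsequential limit is a stationary field $\xi$ on the edges of $\mathcal C_\infty$. It sums to zero around cycles, so $\xi(x,y)=U(y)-U(x)$ for a function $U$ defined up to a constant. By Fatou's lemma, the limiting energy in $Q$ is at least $|Q|\langle\xi^2\rangle/(2\lambda^2)$.

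Define $\tilde U$ as above with $\ell=1$. Then $\nabla\tilde u_j(w)$ converges jointly to $\nabla\tilde U(0)$, and it is uniformly integrable by (5). Thus
$$\mathbb E\nabla\tilde U(0)=v:=\frac1{|Q|}\int_Q\nabla u.$$

We claim that $\langle\xi^2\rangle\ge D\langle1\rangle|v|^2$. Conditioning on the points preserves $v$ and the cycle condition, and does not increase the energy. We may therefore assume that $\xi$ is a translation covariant function of the Poisson process.

Put $\chi(x)=U(x)-v\cdot x$ and $\tilde\chi(y)=\tilde U(y)-v\cdot y$. The mean ergodic theorem along the coordinate axes gives $\mathbb E|\tilde\chi(y)-\tilde\chi(0)|=o(|y|)$. Take a smooth compactly supported probability density $\phi$, let $[\cdot]_b$ denote truncation to $[-b,b]$, and set
$$f_R(x)=\int\phi(y)\,[\chi(x)-\tilde\chi(x+Ry)]_{\varepsilon R}\,dy.$$
This is a bounded function of $\omega-x$. For $x'\sim x$, shifting $\phi$ by $(x'-x)/R$ gives
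$$f_R(x')-f_R(x)=\int\phi(y)\Big([\chi(x')-\tilde\chi(x+Ry)]_{\varepsilon R}-[\chi(x)-\tilde\chi(x+Ry)]_{\varepsilon R}\Big)dy+O(\varepsilon).$$
The integral is bounded by $|\chi(x')-\chi(x)|$, and it tends in probability to $\chi(x')-\chi(x)$ as $R\to\infty$. By dominated convergence, $\xi$ is an $L^2$ limit of competitors in the definition of $D$, taken with slope $v$. This proves the claim. Summing over a grid of cubes $Q$ and refining the grid proves (c).

**Diverging degree.** Parts (a) and (b), with $u_j=\varphi$, follow directly from (R2) and (R3). For (c) we compare with a nonlocal energy, in the spirit of García Trillos and Slepčev (2016).

Fix $\delta>0$. Let $E_j$ be the set of typical $w$ with at least $(1-\delta)kp(z)V_d\delta^d$ points within $\delta\ell$. The measure of its complement tends to zero on bounded sets. Let $\hat u_j(w)$ be the mean of $u_j$ over these points for $w\in E_j$, and $\tilde u_j(w)$ otherwise.

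By (3), $\|\hat u_j-\tilde u_j\|_{\gamma_0}\le C_\delta\ell$. Hence
$$L\big(\hat u_j(w+\ell y)-\hat u_j(w)\big)\mathbf 1_{E_j}(w)\mathbf 1_{E_j}(w+\ell y)$$
converges weakly to $y\cdot\nabla u(w)$ on $|y|<1-3\delta$. For such $y$, all pairs of points in the two averages are neighbors. By Jensen's inequality, the squared $L^2(dw\,dy)$ norm of this expression is at most $2\mathcal E(u_j)/((1-\delta)p(z))^2$. Use lower semicontinuity and let $\delta\to0$. ∎

### B.4 Pointwise convergence

**Lemma 15** (Local limit theorem). *The function $D$ is positive and continuous. Along a regular sequence, suppose $x_j,y_j\in\mathcal V$ tend to points $x,y$ of an open ball $B$, and $s_j/L^2\to s>0$. Then $m\,q^B_{s_j}(x_j,y_j)$ tends to the transition density at $(s,x,y)$ of Brownian motion with covariance $DI$, killed on leaving $B$.*

*Proof.* Positivity follows from (5) and Lemma 14(a,b).

Suppose $u_j$ is supported in $B$ and has bounded energy. By (5) and Rellich's theorem, a subsequence of $\tilde u_j$ converges in $L^{\gamma_1}$. Its limit $u$ lies in $H_0^1(B)$ by Lemma 14(c). For $\varphi\in C_c(B)$, (3) and (4) give
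$$\limsup\|u_j-\varphi\|_{L^2(\mu)}\le C\|u-\varphi\|_{\gamma_1}.$$
Inner products of such sequences therefore converge. With Lemma 14, this is compact convergence in the sense of Kuwae and Shioya (2003).

By the min–max principle, the eigenvalues of $L^2(I-P_B)$ tend to the Dirichlet eigenvalues of $-\frac D2\Delta$. Along subsequences, the eigenfunctions tend to an orthonormal eigenbasis. Expand in these eigenfunctions and use $P_B\ge(-1+c)I$ to control the remaining terms. For bounded $f_j,f'_j$ with $f_j\mu\to fm\,dw$ and $f'_j\mu\to f'm\,dw$ weakly, we obtain
$$\langle f_j,P_B^{s_j}f'_j\rangle_\mu\to m\int f\,e^{sD\Delta/2}f'\,dw.\tag{6}$$

To prove continuity of $D$, let $z^i\to z$. From a regular sequence centered at $z^i$, pick a late term whose lowest eigenvalue is within $1/i$ of its limit. These terms form a regular sequence with limit $z$, so $D(z^i)\to D(z)$.

It remains to start the walk from a single vertex. Suppress jumps that leave $B$, which gives a chain reversible for $\mu|_B$. In stationarity, each coordinate displacement is, up to $O(\ell)$, half the difference of a forward and a backward martingale with increments $O(\ell)$ (Lyons and Zheng, 1988).

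Combine the Azuma–Hoeffding inequality with the density bound of Lemma 13. For the killed walk from $x_j$, the probability of moving more than $(i/L^2)^{1/4}$ during $[i,2i]$ is at most
$$C(L^2/i)^{d'}\exp\big(-c(L^2/i)^{1/2}\big).$$
Sum over dyadic $i\le2\delta L^2$. Up to time $\lceil\delta L^2\rceil$, the walk stays within $C\delta^{1/4}+o(1)$ of $x$, except with a probability that vanishes as $\delta\to0$.

Thus $f_j=q^B_{\lceil\delta L^2\rceil}(x_j,\cdot)$ is bounded for fixed $\delta$, and its mass concentrates at $x$ as $\delta\to0$. Define $f'_j$ likewise from $y_j$. By reversibility,
$$q^B_{s_j}(x_j,y_j)=\langle f_j,P_B^{s_j-2\lceil\delta L^2\rceil}f'_j\rangle_\mu.$$
Apply (6) along subsequences and let $\delta\to0$. ∎

## C Proofs of Theorems 2 and 4

### C.1 Brownian blocks

In the setting of Theorem 4, let $\mathcal V$ be the set of all vertices. Call $z$ *$j$-regular* if all the sites of Lemma 8 within $j\tau$ are good and, for each vertex $x\in B(z,j\tau)$, the step $\xi=\exp_x^{-1}(X_1)/g$ satisfies
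$$|\mathbb E_x\xi|\le C(k^{-1/3}+g),\qquad\|\mathbb E_x\xi\xi^\top-D(x)I\|\le1/j.$$

Condition on $x$ and its out-degree, or on its radius in the nearest neighbor case. Apart from at most two, its neighbors are then independent samples from a law that is symmetric up to a density factor $1+O(g)$. The degree and the radius concentrate by Chernoff's bound. By Hoeffding's inequality and a union bound, regularity fails with Poisson probability at most $C_jkL^de^{-c_jk^{1/3}}$, which tends to zero. Define regular sequences as before.

**Lemma 16** (Brownian blocks). *In either setting, along a regular sequence, $\mathcal V$ eventually meets each fixed ball, and its vertices in a bounded set are eventually mutually reachable. From any convergent starting points in $\mathcal V$, the positions at times $(s+o(1))L^2$, $s>0$, and the exit times from balls divided by $L^2$ converge in law to those of Brownian motion with covariance $D(z)I$.*

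*Proof.* For ball graphs, use Lemma 14(a) and integrate Lemma 15 over arbitrary balls. For directed graphs, the first claims follow from the good sites. A step has size $O(\ell)$, covariance $\ell^2(D(z)I+o(1))$, and mean $O(\ell(k^{-1/3}+g))=o(\ell^2)$. The martingale central limit theorem applies. ∎

We use this lemma as follows. Suppose Brownian motion satisfies a strict inequality for these laws, uniformly over a compact set of parameters. Then there is a fixed $j$ such that, for large $n$, the walk satisfies it at every $j$-regular point. Otherwise the counterexamples would contain a regular sequence.

We take $a=\tau$ and let "good" mean $j$-regular, so that $\eta\to0$.

Passing to subsequences, we may assume that the window is either *short*, $L\le g^{-1/4}$, or *long*, $L>g^{-1/4}$. Long windows occur only for ball graphs. For them, Lemma 12 shows that any prescribed $O(\tau^{-d})$ sites are whp all good.

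### C.2 The upper bound

Let $T'$ be the exit time of Brownian motion with covariance $DI$ from the ball of radius $R$ about its start. Cover the sphere by finitely many half-spaces at distance $(1-\varepsilon/2)R$. For fixed $\theta>0$ and large $R$, this gives
$$\mathbb Ee^{-\theta^2T'/2}<e^{-(1-\varepsilon)\theta R/\sqrt D}.$$
Lemma 10 therefore applies with $\beta=\theta^2/(2L^2)$ and $\kappa=(1-\varepsilon)\theta R$. Vertices outside $\mathcal V$ have $T=\infty$ and satisfy its hypothesis trivially.

Taking $R$ large and renaming $\varepsilon$, we obtain whp, for all $x,s,r$,
$$\mathbb P_x(\rho_\psi(x,X_s)\ge r)\le\exp\Big(\frac{\theta^2s}{2L^2}-\frac{\theta(r-\varepsilon)}\tau\Big).\tag{7}$$
Since $t/L^2=1/\tau$, optimizing over finite grids of $\theta$ gives, uniformly for $s\le t$,
$$\mathbb P_x(\rho_\psi(x,X_s)\ge r)\le\exp\big(-(r^2-o(1))/2\tau\big).\tag{8}$$

For short windows, apply (8) at time $t-1$ and Lemma 9(b) to the last step. All edges have length $o(1)$ whp, and $\tau\log(1/g)\to0$. Hence $2\tau S_t\le-\rho_\psi^2+o(1)$.

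For long windows, put $s=\lceil L^2\rceil$. Conditions (R2) and (4) give $\mu(\mathcal C)\le C\tau^{-d}$. By Lemma 13, $P^{s'}(x,y)\le C\tau^{-d}\pi(y)$ for all $s'\ge s$. Split according to whether $X_{t-s}$ is within $\delta$ of $y$, and reverse the last $s$ steps when it is not. This gives
$$\frac{P^t(x,y)}{\pi(y)}\le C\tau^{-d}\Big[\mathbb P_x(\rho_\psi(X_{t-s},y)\le\delta)+\mathbb P_y(\rho_\psi(y,X_s)>\delta)\Big].$$
Bound the first term by (8) and the second by (7) with large $\theta$. Letting $\delta\to0$ gives the same conclusion.

### C.3 The lower bound

Let $V_i$ be the part of $\mathcal V$ in cell $i$ of Lemma 11. Compare with Gaussian probabilities using Lemma 16. From any vertex of $V_i$, with $i$ good, the walk can do each of the following:

- Complete a stride in $\lfloor(1-\varepsilon)RL^2\rfloor$ steps, with probability at least $R^{-C}\exp(-A^2R/(2-2\varepsilon))$.
- Complete a prescribed unit move in $\lfloor L^2\rfloor$ steps, with probability at least $c$.
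- Be in $V_i$ after any prescribed number of steps in $[RL^2,3RL^2]$, with probability at least $R^{-C}$.

Here $c,C$ do not depend on $R$ or $\delta$. The sets $V_i$ along a route are mutually reachable, so they lie in $\mathcal C$.

The strides take at most $(1-\varepsilon)t$ steps and the unit moves at most $C\delta t$. For small $\delta$, at most $1/(R\tau)$ moves of the third kind bring the total to any prescribed integer $t-o(t)$. The resulting probability is at least
$$\exp\Big[-\frac1\tau\Big(\frac{A^2}{2-2\varepsilon}+\frac{C\log R}R+C\delta\Big)\Big].$$

For short windows, use Lemma 9(b,c) to go from $x$ to the first cell and from the last cell to $y$. These connections take $L\log^C(1/g)=o(t)$ steps. They contribute a factor at least $\pi(y)\exp(-L\log^C(1/g))$, which is $\pi(y)e^{-o(1/\tau)}$ because $L\tau\le g^{1/2}$.

For long windows, the end cells contain $x$ and $y$. By Lemma 15, a final $\lceil L^2\rceil$ steps reach $y$ with probability at least $c\mu(y)\ge c\pi(y)$.

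Let $R\to\infty$ and $\delta\to0$, and then $\varepsilon\to0$. We obtain $2\tau S_t\ge-\rho_\psi^2-o(1)$ uniformly, which proves Theorems 2 and 4. ∎

## D Proof of Theorem 5

### D.1 The cost of travel

Consider the $k$-nearest neighbor graph on a Poisson process of intensity $k$ in $\mathbb R^d$. The proof of Lemma 8 applies with unit length scale and $H=\infty$. The vertices that are $r$-linked for every $r$ thus form a strongly connected set $\mathcal C_\infty$. On this set define
$$\Phi(x,y)=-\log\mathbb P_x(\text{the walk visits }y).$$
By the strong Markov property, $\Phi$ satisfies the triangle inequality. Its growth rate is a Lyapunov exponent as in Sznitman (1998) and Zerner (1998). We obtain uniformity from a moment condition, as in Boivin (1990).

**Lemma 17** (Travel costs). *There is $\alpha\in(0,\infty)$ such that, for fixed $K,R$ and in probability as $b\to\infty$:*

*(a) $\Phi(x,y)=\alpha|x-y|+o(b)$, uniformly over $x,y\in\mathcal C_\infty\cap B(0,Kb)$.*

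*(b) From every vertex of $B(0,Kb)$, the probability of ever moving a distance $Rb$ is at most $e^{-\alpha Rb+o(b)}$.*

*Proof.* Let $w^*$ be the vertex of $\mathcal C_\infty$ nearest $w$. Let $r$ be the least integer for which Lemma 8(i,ii) holds at $w$, and let $Y(w)$ be $\log k$ times the number of points in $B(w,C_1r)$. Then $Y$ is stationary, has all moments, and bounds $\Phi$ on $\mathcal C_\infty\cap B(w,5r)$.

Kingman's subadditive ergodic theorem and rotation invariance give a constant $\alpha\in[0,\infty)$ such that $\Phi((bv)^*,(bv')^*)/b\to\alpha|v-v'|$ in probability for fixed $v,v'$.

On $\mathbb Z^d$, the increments of $\Phi(w^*,w'^*)$ in either variable are bounded by $Y$. The averages $b^{-d}\sum_{|w|\le2Kb}Y(w)^{2d}$ are tight. By Morrey's inequality, the rescaled interpolations are equicontinuous in probability. Also $\max_{|w|\le2Kb}Y(w)=o(b)$. This proves (a).

By Lemma 8 with $r=b^{1/4}$, whp every $b^{1/3}$-linked vertex within $O(b)$ of the origin lies in $\mathcal C_\infty$. Whp all edges there are also shorter than $\sqrt b$. A path that moves a distance $Rb$ therefore lies in $\mathcal C_\infty$ when it first reaches distance $\sqrt b$, and again when it first reaches distance $Rb-2\sqrt b$. The strong Markov property, (a), and a sum over $O(b^d)$ vertices prove (b).

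It remains to show that $\alpha>0$. We first find a sink. For small $\varepsilon$, with positive probability $B(0,3\varepsilon)$ is empty and $B(0,\varepsilon)$ lies inside the neighbor ball of some $v\in\mathcal C_\infty$. Insert $k$ uniform points in $B(0,\varepsilon)$. They form a sink, and the new law is absolutely continuous with respect to the old one.

Insertion creates no edges between old vertices, so the new $\mathcal C_\infty$ is contained in the old one. From the new $\mathcal C_\infty$, follow an old path toward $v$ until the first vertex whose out-neighbors changed. That vertex has an edge into the sink. By ergodicity, almost surely some sink is reachable from $\mathcal C_\infty$.

For large $b$, with probability close to one, $B(0,b)$ contains a sink and a path to it from $\mathcal C_\infty$. Put $R=C_1+2$. As above, any vertex of $B(0,b)$ that can move a distance $Rb$ can reach $\mathcal C_\infty$ inside $B(0,2b)$. By Lemma 8(ii), it can then reach the sink inside $B(0,C_1b)$.

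All these vertices thus have exit probability less than one. With probability close to one, all have exit probability at most $e^{-\kappa}$ for some deterministic $\kappa>0$. Apply Lemma 10 with $\beta=0$ and $a=bg$ to a Poisson sample on a flat torus. On a fixed small ball, its graph agrees whp with the rescaled Euclidean graph. Exit probabilities therefore decay exponentially in the distance, so $\alpha>0$. ∎

### D.2 Proof of part (a)

Take $a=bg$, with $b$ large and fixed. In units of $g/\psi(z)$, the Poisson sample in $B(z,Ka)$ converges in total variation to the Euclidean process, uniformly in $z$. The graphs agree whp because distances have no ties.

Include in every block event the requirement that all balls of radius $\sqrt b\,g/4$ in a slightly larger block contain more than $k$ points. This excludes long edges and makes the block events local. Their failure probability can then be made arbitrarily small by increasing $b$.

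**Upper bound.** By Lemma 17(b), Lemma 10 applies with $\beta=0$ and $\kappa=(1-\varepsilon)\alpha Rb$. Taking $R$ large and $\varepsilon$ small gives $g\log H_t\le-\alpha\rho_\psi+o(1)$ for all $t$.

**Lower bound.** Since $\alpha>0$, Lemma 17(b) shows that paths moving a distance $3Kb$ contribute negligibly in Lemma 17(a). The remaining hitting probabilities are increasing limits over finite time horizons.

We can therefore choose a constant $s_b$ and require the following of a good site $z_i$. Each cell within one move of $i$ contains a $\sqrt b$-linked vertex. For any two such vertices $x,y$, the walk from $x$ hits $y$ within $s_b$ steps, without leaving the block, with probability at least
$$\exp\big(-\alpha\psi(z_i)\rho(x,y)/g-b\big).$$

A stride then has negative log probability at most $(\alpha AR+C)b$, and a unit move at most $Cb$. Follow the route of Lemma 11, whose linked vertices lie in $\mathcal C$, and attach its ends using Lemma 9(c). The journey takes $O(1/g)$ steps and has probability at least $\exp(-(\alpha A+C/R+C\delta+o(1))/g)$. Fixing its duration loses only a factor $O(1/g)$.

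Hence, for each $\varepsilon>0$, whp every pair $x,y\in\mathcal C$ has some $s\le C_\varepsilon/g$ with
$$P^s(x,y)\ge\exp\big(-(\alpha\rho_\psi(x,y)+\varepsilon)/g\big).\tag{9}$$
Since $L\to\infty$, eventually $s\le t$. This proves (a). ∎

### D.3 Proof of part (b)

To arrive at time exactly $t$, the walk needs a place where waiting is cheap.

**Lemma 18** (Waiting). *Under the hypotheses of (b), each fixed ball of $M$ whp contains a vertex $v\in\mathcal C$ with $P^s(v,v)\ge e^{-o(1/g)}$, uniformly for $s\le t$.*

*Proof.* Place $\lceil kc_0^d\rceil$ points in each subcube of the grid $c_0\mathbb Z^d$ used in Lemma 8. Make the pattern invariant under $x\mapsto-x$, periodic with period an even multiple of $c_0$ larger than $10b_0$, and otherwise generic. Then no vertex has tied neighbor distances, so the graph is stable under small perturbations. All sites are good, so graph distances are at most $C(1+|x-y|)$.

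Modulo the period, the walk is a finite irreducible chain. Its stationary law is invariant under reflection, so its mean velocity is zero and $\mathbb E_v|X_s-v|^2\le Cs$. With probability at least $1/2$, it is therefore within $C\sqrt s$ of $v$ at time $s$. Returning along a prescribed path padded with loops gives $P^s(v,v)\ge e^{-C\sqrt s}$ for all $s$.

Put $r=\lfloor(\log n)^{1/(2d)}\rfloor$. In the coordinates of Lemma 8, the Poisson sample is a small perturbation of this pattern on a cube of side $Cr$ with probability at least $e^{-Cr^d}=n^{-o(1)}$. Concatenating returns of length at most $r$, every vertex $v\in B(z,rg)$ then satisfies, for $s\le t$,
$$P^s(v,v)\ge\exp\big(-C(t/\sqrt r+\sqrt r)\big)=e^{-o(1/g)}.$$

The pattern makes all subcube counts in the cube acceptable and is independent of the other counts. Conditioning on it thus cannot decrease the probability of the cluster event in the proof of Lemma 8. With conditional probability at least $1/2$, one of these vertices is $\Lambda$-linked.

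A fixed small ball of $M$ contains at least $cg^{-d/4}$ independent trials, which is a positive power of $n$. One of them succeeds whp. The density bound in the proof of Lemma 6 transfers this to the i.i.d. sample, and Lemma 9(a) puts the vertex in $\mathcal C$. ∎

By a finite cover, whp every $x\in\mathcal C$ has such a vertex $v$ within distance $\varepsilon$. Use (9) from $x$ to $v$ and from $v$ to $y$, and spend the remaining time in between on a return to $v$. This gives $g\log P^t(x,y)\ge-\alpha\rho_\psi(x,y)-C\varepsilon$.

The reverse bound follows from $P^t\le H_t$. Since $g\log n\to0$, the normalization in $S_t$ is negligible. This proves (b). ∎

## References

S. Andres, J.-D. Deuschel, and M. Slowik. 2015. Invariance principle for the random conductance model in a degenerate ergodic environment. *Annals of Probability*, 43.

P. Antal and A. Pisztora. 1996. On the chemical distance for supercritical Bernoulli percolation. *Annals of Probability*, 24.

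S. Armstrong and R. Venkatraman. 2023. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900.

M. Barlow. 2004. Random walks on supercritical percolation clusters. *Annals of Probability*, 32.

M. Barlow and B. Hambly. 2009. Parabolic Harnack inequality and local limit theorem for percolation clusters. *Electronic Journal of Probability*, 14.

D. Boivin. 1990. First passage percolation: the stationary case. *Probability Theory and Related Fields*, 86.

P. Dario and C. Gu. 2021. Quantitative homogenization of the parabolic and elliptic Green's functions on percolation clusters. *Annals of Probability*, 49.

K. Dubin, C. Gorski, and M. Michelen. 2026. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

A. Faggionato. 2023. Stochastic homogenization of random walks on point processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 59.

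N. García Trillos and D. Slepčev. 2016. Continuum limit of total variation on point clouds. *Archive for Rational Mechanics and Analysis*, 220.

T. Hashimoto, D. Alvarez-Melis, and T. Jaakkola. 2016. Word embeddings as metric recovery in semantic spaces. *Transactions of the Association for Computational Linguistics*, 4.

T. Hashimoto, Y. Sun, and T. Jaakkola. 2015. From random walks to distances on unweighted graphs. In *Advances in Neural Information Processing Systems*.

H. Huang, P. Jiradilok, and E. Mossel. 2025. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.

K. Kuwae and T. Shioya. 2003. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Communications in Analysis and Geometry*, 11.

T. Lyons and W. Zheng. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.

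J. Nash. 1958. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80.

M. Penrose. 2003. *Random Geometric Graphs*. Oxford University Press.

A.-S. Sznitman. 1998. *Brownian Motion, Obstacles and Random Media*. Springer.

Á. Timár. 2013. Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*, 141.

S. R. S. Varadhan. 1967. Diffusion processes in a small time interval. *Communications on Pure and Applied Mathematics*, 20.

M. Zerner. 1998. Lyapounov exponents and quenched large deviations for multidimensional random walk in random environment. *Annals of Probability*, 26.
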